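# Cluster Stability and Generalization Are Equivalent for $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster stability has been defended on the grounds that it measures generalization. However, this link was established only in one direction, and for a notion of stability which validation algorithms do not use. We ask whether it holds for the usual pair-counting notion, and in both directions. For $k$-means on a bounded distribution whose projections have bounded densities, the answer is positive. At every sample size $m$, the instability is equivalent to $\sqrt m$ times the generalization gap of the clustering, up to polynomial constants, an additive $O(\log m/m)$ term, and a square-root logarithmic factor which cannot be removed. No unique optimum, margin or curvature is assumed. We then show that a clustering which is stable at one sample size is close to the population optimum, and that the algorithm remains stable at all larger sample sizes.

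## 1 Introduction

A common way to validate a clustering model is to fit it to independent samples and compare the results. Asymptotically, this test only detects whether the objective function has a unique optimum [2][3]. Shamir and Tishby [15] argued that it is informative nonetheless, because on finite samples stability behaves like a measure of generalization. They supported this with a PAC-Bayesian bound, in which stability is a Kullback-Leibler divergence between soft clusterings. The rest of their analysis concerns another quantity, the probability that two hard clusterings disagree on a random pair of instances. Relating this quantity to generalization was left open.

Later work described it in more detail. Its rescaled limit is known when the optimum is unique and regular [16]. For large samples it is bounded by the mass near the cluster boundaries, although distribution-free convergence guarantees are impossible [1]. The effect of replacing part of the sample was studied in [13]. These results fix the distribution and let the sample size grow.

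In this paper, we ask whether the thesis of [15] is literally true: *do instability and the generalization gap determine each other, at the sample size at hand?* We prove that for $k$-means they do, uniformly over a class of distributions which allows ties, near-ties and degenerate optima. The less expected half is that a small gap forces stability. It is essential that the gap is defined as in [15], for the partition rather than for its centers.

The classical relation between stability and generalization concerns the change in the loss when one instance is replaced [5][14], and does not compare clusterings of independent samples. The gap we study is analogous to the search degrees of freedom of [17], which were used for choosing $k$ in [6]. Along the way, we bound the distance of any clustering from the optimum by its excess risk. Such bounds are known under margin-type conditions [8][9] or from convex relaxations [11], whereas ours needs only the stability score. To our knowledge, neither the equivalence nor its consequences were previously known. They are not general features of risk minimization, where small variance can coexist with large bias [7].

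## 2 Definitions and notation

Let $\mathcal D$ be a distribution on the unit ball $\mathbb B\subset\mathbb R^n$. We assume that it is *$M$-diffuse* for some $M\ge1$, meaning that every slab of width $t$ has probability at most $Mt$. We write $P$ for expectation under $\mathcal D$, and $P_S$ for the average over an i.i.d. sample $S$.

Fix $k\ge2$. A *clustering* $C$ is a measurable partition of $\mathbb B$ into at most $k$ clusters. Once these are labeled, $C(x)$ is the label of $x$, and $c_j(C)$ and $\sigma_j^2(C)$ are the mean and total variance of $\mathcal D$ conditioned on the cluster $C_j$. The *loss* is the within-cluster scatter

$$\ell_S(C)=\frac1{|S|}\sum_j\sum_{x\in S\cap C_j}|x-\operatorname{mean}(S\cap C_j)|^2\in[0,1].$$

For centers $a\in\mathbb B^k$, let $f_a(x)=\min_j|x-a_j|^2$ and $|a-a'|=\max_j|a_j-a_j'|$. The algorithm returns the Voronoi partition $A(S)$ of a measurably chosen global minimizer of $P_Sf_a$, with boundary points assigned to the lowest index. Thus $A(S)$ minimizes $\ell_S$ over all clusterings.

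Let $d_{\mathcal D}(C,C')$ be the probability that two independent instances share a cluster in exactly one of $C,C'$. This is a pseudometric. Following [2][15], for independent samples $S,S'$ of size $m\ge3$ we define

$$stab(m)=\mathbb E\,d_{\mathcal D}(A(S),A(S')),\qquad gen(m)=\mathbb E\big[\ell_{S'}(A(S))-\ell_S(A(S))\big].$$

By symmetry and optimality, $gen(m)\ge0$.

Fix any minimizer $a^*$ of $Pf_a$, with Voronoi partition $C^*$, and let $f^*=f_{a^*}$. Then $c_j(C^*)=a_j^*$, and $C^*$ minimizes $L(C)=\sum_jP(C_j)\sigma_j^2(C)$. The *excess risk* of $C$ is $ex(C)=L(C)-L(C^*)$.

The letter $K$ denotes a factor $(knM)^c$, where $c$ is an absolute constant which may change between occurrences, and $s\lesssim t$ means $s\le Kt$. Our theorems are trivial for $m\le K$, because of their additive terms. In the proofs we therefore assume that $m$ exceeds a sufficiently large fixed power of $knM$.

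## 3 Stability as a measure of generalization

Our main result is the following.

**Theorem 1.** *For every $M$-diffuse distribution on $\mathbb B$ and every $m\ge3$,*

$$\frac{stab(m)}K-\frac1m\;\le\;\sqrt m\,gen(m)\;\le\;K\left(stab(m)\sqrt{\log\frac e{stab(m)}}+\frac{\log m}m\right).$$

*The upper bound also holds with $stab(m)\sqrt{\log(e/stab(m))}$ replaced by $\big(\mathbb E\,d_{\mathcal D}(A(S),A(S'))^2\big)^{1/2}$.*

The additive terms are at the scale $1/m$, which is also where the hold-out guarantee of [15] ceases to apply. Above this scale, a model is much more stable than another if and only if it generalizes much better, where "much" refers to the factors in the theorem.

Mixtures of unit-covariance Gaussians with means of norm at most $\mu$ are covered as well, with $K$ polynomial in $k,n,\mu$ and $\log m$. Indeed, conditioning on the ball of radius $R=\mu+\sqrt n+4\sqrt{\log m}$ discards mass at most $m^{-8}$, and changes $stab$ and $gen$ by $O(R^2m^{-3})$. After rescaling, $M\le R$. The polynomial dependence matters here, since the instabilities in [15] differ by factors exponential in $\mu^2$.

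We prove the upper bound in this section and the lower bound in the next. We begin with some elementary facts, of which part (c) is in the spirit of [10]. Let $\gamma=1/(320k^3M^2)$, and call $C$ *admissible* if $ex(C)\le\gamma$.

**Lemma 1.**

*(a) If $w$ is affine on a measurable set $E$, with gradient $v$, then $P(|w|\mathbf 1_E)\ge|v|P(E)^2/(8M)$.*

*(b) An admissible clustering has $k$ clusters of mass at least $\gamma$, whose means are at least $\gamma$ apart.*

*(c) For any labeling, $d_{\mathcal D}(C,C')\le2P(C\ne C')$. If $C,C'$ are admissible, some labeling satisfies $P(C\ne C')\lesssim d_{\mathcal D}(C,C')$.*

*(d) If $C,C'$ each have $k$ clusters of mass at least $\gamma/2$, then $|c_j(C)-c_j(C')|+|\sigma_j^2(C)-\sigma_j^2(C')|\lesssim P(C\ne C')$.*

*Proof.* (a) The part of $E$ where $|w|<|v|P(E)/(4M)$ has mass at most $P(E)/2$.

(b) Take an optimal set of $k-1$ centers, and a cell of mass at least $1/k$, with center $b$. Let $t=1/(4kM)$. By diffuseness, for some unit vector $u$, a part of this cell of mass at least $1/(4k)$ satisfies $u\cdot(x-b)\ge t$. Adding the center $b+tu$, projected onto $\mathbb B$ if necessary, saves at least $t^2/(4k)=5\gamma$. Hence every clustering with at most $k-1$ clusters of positive mass has excess risk at least $5\gamma$. Merging $C_j$ into $C_i$ costs at most $P(C_j)|c_i-c_j|^2$. For admissible $C$ this must be at least $4\gamma$, which gives both claims.

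(c) The first claim is a union bound. For the second, let $p_{ij}=P(C_i\cap C_j')$, and choose $\pi(i)$ with $p_{i\pi(i)}\ge\gamma/k$. If $\pi$ is not injective, then $d_{\mathcal D}(C,C')\ge(\gamma/k)^2$ and any labeling will do. Otherwise, label by $\pi$ and use $d_{\mathcal D}(C,C')\ge\sum_ip_{i\pi(i)}(P(C_i)-p_{i\pi(i)})$.

(d) The two conditional distributions are within $O(P(C\ne C')/\gamma)$ in total variation. $\square$

Next, let $\mathcal P$ be the family of intersections of at most $2k$ open or closed half-spaces, and let $\xi(S)=\sup_{E\in\mathcal P}|P_S(E)-P(E)|$. The VC dimension of $\mathcal P$ is $O(nk\log k)$. The standard uniform and relative VC inequalities [4, Sections 3 and 5] provide $1\le K_0\lesssim1$ such that, for samples of any size at least $m$,

$$\Pr\Big(\xi(S)>K_0\sqrt{\log(1/q)/m}\Big)\le q\qquad(0<q\le1/3),\tag1$$

and such that with probability at least $1-m^{-3}$,

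$$|P_S(E)-P(E)|\le\zeta\sqrt{P(E)}+\zeta^2\quad\text{for all }E\in\mathcal P,\qquad\zeta=K_0\sqrt{\log m/m}.\tag2$$

A sample satisfying Eq. (2) will be called *regular*.

Suppose that $S$ is regular, $E$ is a Voronoi cell or an intersection of two such cells, and $w$ is affine with $|w|\le b$ on $E$. Integrating over the level sets of $w$ gives

$$|(P_S-P)(w\mathbf 1_E)|\le2b\min\Big\{\xi(S),\ \zeta\sqrt{P(E)}+\zeta^2\Big\}.\tag3$$

If $a$ are the centers fitted to $S$, it follows that $ex(A(S))\le(P-P_S)(f_a-f^*)\lesssim\zeta$, so $A(S)$ is admissible. Each $a_j$ is the sample mean of its cell, so Eq. (3) also gives

$$|a-c(A(S))|\lesssim\xi(S).\tag4$$

Finally, $|x-y|^2$ is 4-Lipschitz in $y$ on $\mathbb B$. Hence, if $x$ lies in cell $i$ of $a$ and in cell $j$ of $a'$,

$$0\le|x-a_j|^2-|x-a_i|^2\le8|a-a'|.\tag5$$

*Proof of the upper bound in Thm. 1.* Let $C=A(S)$ and $C'=A(S')$ have centers $a,a'$. Put $\Delta=d_{\mathcal D}(C,C')$, $\xi=\xi(S)+\xi(S')$, and

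$$\Gamma=\ell_S(C')-\ell_S(C)+\ell_{S'}(C)-\ell_{S'}(C'),$$

so that $\mathbb E\Gamma=2\,gen(m)$. Suppose that both samples are regular, and label the clusters so that $\delta=P(C\ne C')\lesssim\Delta$. By Eq. (4) and Lemma 1(d), $\rho=|a-a'|\lesssim\delta+\xi$.

We bound $\Gamma$ in two ways. First, $\ell_S(C')\le P_Sf_{a'}$ and $\ell_S(C)=P_Sf_a$, and likewise for $S'$. Applying Eq. (3) on each $C_i\cap C_j'$,

$$\Gamma\le(P_S-P_{S'})(f_{a'}-f_a)\lesssim\rho\,\xi.\tag6$$

Second, Eq. (5) gives $\ell_S(C')\le P_S|x-a_{C'(x)}|^2\le\ell_S(C)+8\rho P_S(C\ne C')$, and likewise for $S'$. By Eq. (2), $\Gamma\lesssim\rho(\delta+\zeta^2)$. Together,

$$\Gamma\lesssim(\delta+\xi)\min\{\xi,\delta+\zeta^2\}\lesssim\xi(\Delta+\zeta^2).$$

Irregular samples contribute $O(m^{-3})$ to $\mathbb E\Gamma$. By Eq. (1), $\|\xi\|_p\lesssim\sqrt{p/m}$ for $p\ge2$, so Hölder's inequality yields

$$\sqrt m\,gen(m)\lesssim\sqrt p\,\|\Delta\|_{p/(p-1)}+\frac{\log m}m.$$

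Taking $p=2$ gives the second form of the bound. For the first, use $\|\Delta\|_{p/(p-1)}\le stab(m)^{1-1/p}$ with $p=2\log(e/stab(m))$. $\square$

## 4 Generalization forces stability

Let $G(S)=\ell_S(C^*)-\ell_S(A(S))\ge0$ be the amount by which the algorithm beats $C^*$ on the sample, and let $\bar G=\mathbb EG(S)$ for $|S|=m$. The idea is that a competitor of $C^*$ which has small excess risk, but different means, wins on some samples by chance, and so makes $\bar G$ large. The difficulty is that a competitor may relabel many instances while hardly moving the means. In that case, we build a second competitor from a part of the relabeled set.

For a labeled clustering $B$ with $k$ clusters of mass at least $\gamma/2$, define

$$g_B(x)=f^*(x)-|x-c_{B(x)}(B)|^2,\qquad\nu_B=P|g_B-Pg_B|,$$

$$\delta_B=P(B\ne C^*),\qquad\kappa_B=|c(B)-a^*|.$$

Note that $Pg_B=-ex(B)$. Since the loss is not a sample average, we need to control the remainder

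$$R_S(B)=\ell_S(C^*)-\ell_S(B)-P_Sg_B.$$

By optimality of $A(S)$,

$$G(S)\ge(P_Sg_B)_+-|R_S(B)|.\tag7$$

**Lemma 2.** *For fixed $B$ as above and $|S|=m$, we have $\mathbb E|R_S(B)|\lesssim\sqrt{\delta_B}/m+m^{-3/2}$. For every regular $S$ and every admissible Voronoi partition $B$, we have $|R_S(B)|\lesssim\zeta^2(\sqrt{\delta_B}+\zeta)$.*

*Proof.* Let $\tilde x=(1,x)$. Let $U$ be the largest norm of $(P_S-P)(\tilde x\mathbf 1_E)$ over the clusters $E$ of $B$ and $C^*$, and let $V=\max_j|(P_S-P)(\tilde x(\mathbf 1_{B_j}-\mathbf 1_{C_j^*}))|$. With $N_j(B)=(P_S-P)[(x-c_j(B))\mathbf 1_{B_j}]$, we have

$$\ell_S(B)=P_S|x-c_{B(x)}(B)|^2-Q(B),\qquad Q(B)=\sum_j\frac{|N_j(B)|^2}{P_S(B_j)}\in[0,4],$$

where clusters missed by $S$ contribute zero. Thus $R_S(B)=Q(B)-Q(C^*)$.

The vectors $N_j(B)$ and $N_j(C^*)$ have norm $\lesssim U$, and by Lemma 1(d) they differ by $\lesssim V+\delta_BU$. If $U\le\gamma/4$, the denominators are at least $\gamma/4$ and differ by at most $\delta_B+V$. If $U>\gamma/4$, then $4\lesssim U^3$. In both cases,

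$$|R_S(B)|\lesssim UV+\delta_BU^2+U^3.$$

For fixed $B$, use $\mathbb EU^4\lesssim m^{-2}$ and $\mathbb EV^2\lesssim\delta_B/m$. For the second claim, Eq. (3) gives $U\lesssim\zeta$ and $V\lesssim\zeta\sqrt{\delta_B}+\zeta^2$. $\square$

We also need a lower bound on fluctuations. Let $F=(x_1,\dots,x_s)$ be an i.i.d. sample and $y_i=g_B(x_i)-Pg_B$. Symmetrization and Khintchine's inequality give $\mathbb E|\sum y_i|\ge\mathbb E(\sum y_i^2)^{1/2}/\sqrt8\ge\nu_B\sqrt{s/8}$. Since the sum is centered,

$$\mathbb E\big((P_F-P)g_B\big)_+\ge\frac{\nu_B}{6\sqrt s}.\tag8$$

Combining Eq. (7), Eq. (8) with $s=m$, and Lemma 2, we get

$$\nu_B\lesssim\sqrt m\,\big(\bar G+ex(B)\big)+\sqrt{\delta_B/m}+1/m.\tag9$$

**Lemma 3.** *Let $C$ be admissible, and labeled so as to minimize $\kappa_C$. Then $\kappa_C\lesssim\nu_C$, and*

$$\delta_C\lesssim\sqrt m\,\big(\bar G+ex(C)\big)+1/m.$$

*Proof.* Write $\kappa=\kappa_C$, $\delta=\delta_C$ and $c=c(C)$. For each $i$, choose $\pi(i)$ with $P(C_i^*\cap C_{\pi(i)})\ge\gamma/k$. On this set, $g_C$ is affine with gradient $2(c_{\pi(i)}-a_i^*)$. By Lemma 1(a), $\nu_C\gtrsim t:=\max_i|c_{\pi(i)}-a_i^*|$. If $t<\gamma/2$, then $\pi$ is injective by Lemma 1(b), so $\kappa\le t$. Otherwise $\kappa\le2\lesssim t$. This proves the first claim. By Eq. (9),

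$$\kappa\lesssim y:=\sqrt m\,\big(\bar G+ex(C)\big)+\sqrt{\delta/m}+1/m.$$

We now show that $\delta\lesssim y$, and may assume $\delta>0$. The function $w(x)=|x-a^*_{C(x)}|^2-f^*(x)$ is nonnegative, and

$$Pw=ex(C)+\sum_jP(C_j)|c_j-a_j^*|^2\le ex(C)+\kappa^2.$$

Since $\mathcal D$ has no atoms, there are $i\ne j$ and $E\subseteq C_i^*\cap C_j$ with $P(E)=\gamma\delta/(2k^2)$.

Suppose first that $\kappa\ge m^{-1/2}$. On $E$, the function $w$ is affine with gradient of norm at least $2\gamma$, so $Pw\gtrsim\delta^2$ by Lemma 1(a). Therefore

$$\delta\lesssim\kappa+\sqrt{ex(C)}\le\kappa+\sqrt m\,ex(C)+m^{-1/2}\lesssim y.$$

Suppose now that $\kappa<m^{-1/2}$. Obtain $B$ from $C^*$ by moving $E$ from cluster $i$ to cluster $j$. Its clusters have mass at least $\gamma/2$, and $\delta_B\le\delta$. Moreover,

$$\sqrt m\,ex(B)\le\sqrt m\,P(w\mathbf 1_E)\le\sqrt m\,ex(C)+\kappa\lesssim y.$$

By Eq. (9), $\nu_B\lesssim y$. On the other hand, if $z$ is the mean of $E$, then for $l\in\{i,j\}$,

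$$|c_l(B)-a_l^*|=P(E)\,|z-a_l^*|/P(B_l).$$

For at least one such $l$ we have $|z-a_l^*|\ge\gamma/2$. Applying Lemma 1(a) on $B_l\cap C_l^*$, which has mass at least $\gamma/2$, gives $\nu_B\gtrsim\delta$.

Thus $\delta\lesssim y$ in both cases. The term $\sqrt{\delta/m}$ is absorbed using $K\sqrt{\delta/m}\le\delta/2+K^2/(2m)$. $\square$

With these lemmas, we can show that the generalization gap controls every nearly optimal clustering, and in particular the output of the algorithm.

**Theorem 2.** *Under the assumptions of Thm. 1, every clustering $C$ satisfies*

$$d_{\mathcal D}(C,C^*)\lesssim\sqrt m\,\big(gen(m)+ex(C)\big)+1/m.$$

*Moreover, for $|S|=m$ we have $\mathbb E\,d_{\mathcal D}(A(S),C^*)\lesssim\sqrt m\,gen(m)+1/m$.*

Since $stab(m)\le2\,\mathbb E\,d_{\mathcal D}(A(S),C^*)$, this gives the lower bound in Thm. 1.

*Proof.* The expected scatter of $N$ independent points from $C_j$ is $(N-1)_+\sigma_j^2(C)$. So for fixed $C$,

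$$\mathbb E\,\ell_S(C)=L(C)-\frac1m\sum_j\sigma_j^2(C)\big(1-(1-P(C_j))^m\big),\tag{10}$$

where null clusters are omitted. We also have

$$\Big|\sum_j\sigma_j^2(C)-\sum_j\sigma_j^2(C^*)\Big|+d_{\mathcal D}(C,C^*)\lesssim\sqrt m\,\big(\bar G+ex(C)\big)+1/m.\tag{11}$$

For admissible $C$, this follows from Lemmas 1 and 3. For any other $C$, the left side is at most $k+1$, while $ex(C)>\gamma$.

Since $(1-\gamma)^m\le1/(\gamma m)$, Eqs. (10) and (11) imply

$$\mathbb E\,\ell_S(C)-\mathbb E\,\ell_S(C^*)\ge ex(C)-\frac K{\sqrt m}\big(\bar G+ex(C)\big)-\frac K{m^2}.$$

Substitute $C=A(S')$ for an independent sample $S'$ of size $m$, and average. The left side becomes $gen(m)-\bar G$. Once $K/\sqrt m\le1/2$, we obtain

$$\bar G+\mathbb E\,ex(A(S'))\le2\,gen(m)+2K/m^2.\tag{12}$$

Both claims follow from Eqs. (11) and (12). $\square$

## 5 Stability persists at all larger sample sizes

Stability is usually estimated on subsamples, while the final clustering uses all the data. The next theorem shows that a good score carries over.

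**Theorem 3.** *Under the assumptions of Thm. 1, let $T$ be a sample of any size $m'\ge m$. Then*

$$stab(m')\le2\,\mathbb E\,d_{\mathcal D}(A(T),C^*)\lesssim stab(m)\log^{3/2}\frac e{stab(m)}+\frac{\log^4m}m.$$

The bound holds for every population optimum $C^*$. In particular, the instability at a single sample size also bounds the diameter of the set of optima.

In the proof, we use $A(T)$ as a competitor on a sample taken mostly from $T$, with $s$ fresh instances added. These create fluctuations of order $\sqrt s$ and an adverse drift of order $s$, so for suitably small $s$ the fluctuations dominate.

*Proof.* The first inequality is the triangle inequality. For the second, fix $q\in[1/m,1/3]$, and let $\lambda=\log(1/q)$ and $\eta=K_0\sqrt{\lambda/m}\le\zeta$. With probability at least $1-q-m^{-3}$, the sample $T$ is regular and $\xi(T)\le\eta$. Condition on such a $T$.

Label $C=A(T)$ as in Lemma 3, and write $g,\kappa,\delta$ for $g_C,\kappa_C,\delta_C$. Let $r=\zeta^2(\sqrt\delta+\zeta)$. By optimality and Lemma 2, $P_Tg\ge-Kr$.

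On each $C_i^*\cap C_j$, the function $g$ is affine. If $i=j$, then $|g|\le4\kappa$ there. If $i\ne j$, then $|g|\lesssim\kappa+\eta$ by Eqs. (4) and (5), and the set has mass at most $\delta$. Eq. (3) therefore gives $|(P_T-P)g|\lesssim\kappa\eta+r$, and so

$$ex(C)=-Pg\lesssim\kappa\eta+r.\tag{13}$$

Form $S$ from $m-s$ points of $T$, chosen uniformly without replacement, together with a fresh sample $F$ of size $s$. The value of $s$ will not depend on $T$, so unconditionally $S$ is an i.i.d. sample of size $m$. Let

$$H(T)=\mathbb E\big[G(S)+4\cdot\mathbf 1(S\text{ is not regular})\mid T\big],$$

so that $\mathbb EH(T)\le\bar G+4m^{-3}$. By Eq. (7), Lemma 2 and $|g|\le4$, we have $H(T)\ge\mathbb E[(P_Sg)_+\mid T]-Kr$. We apply Jensen's inequality to the choice of the $m-s$ points, and then use Eqs. (8) and (13) together with $\nu_C\gtrsim\kappa$:

$$
\begin{aligned}
H(T)&\ge\mathbb E_F\Big(\big(1-\tfrac sm\big)P_Tg+\tfrac sm\big((P_F-P)g-ex(C)\big)\Big)_+-Kr\\
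&\ge\frac{\sqrt s\,\kappa}{K_1m}-\frac{K_1s\eta\kappa}m-K_1r,
\end{aligned}
$$

where $1\le K_1\lesssim1$ does not depend on $s$ or $T$.

Choose $s=\lfloor(2K_1^2\eta)^{-2}\rfloor$. Then $1\le s\le m$ and $s\gtrsim\eta^{-2}$, and the second term is at most half the first. Hence $\kappa\lesssim m\eta(H(T)+r)$, and Eq. (13) gives $ex(C)\lesssim\lambda(H(T)+r)$. By Lemma 3,

$$\delta\lesssim\sqrt m\,\big(\bar G+\lambda H(T)\big)+\lambda\log m\,\sqrt{\delta/m}+\frac{\lambda\log^{3/2}m}m.$$

We absorb the middle term as before, use $\lambda\le\log m$, and average over $T$:

$$\mathbb E\,d_{\mathcal D}(A(T),C^*)\lesssim q+\lambda\sqrt m\,\bar G+\frac{\log^4m}m.$$

Finally, bound $\bar G$ using Eq. (12) and Thm. 1, and let $q$ be the point of $[1/m,1/3]$ nearest to $stab(m)$. $\square$

## 6 Examples

The following examples, all with $k=2$, show that Thm. 1 is sharp and that its hypotheses matter.

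**The logarithmic factor is necessary.** Mix uniform distributions on three short intervals centered at $-\frac12,0,\frac12$, with weights $\frac13+\frac t{\sqrt m},\frac13,\frac13-\frac t{\sqrt m}$. Except with exponentially small probability, the fitted boundary is near $\pm\frac18$. The output then agrees on the support with $B_1$ or $B_2$, which attach the middle interval to the left or to the right one respectively. Here $d_{\mathcal D}(B_1,B_2)\to4/9$.

By the delta method, $Y=\sqrt m(\ell_S(B_1)-\ell_S(B_2))$ converges to $N(t/8,\sigma^2)$, with bounded second moments, where $\sigma>0$ does not depend on $t$. Let $\tau=t/(8\sigma)$, and let $\phi,\Phi$ be the standard normal density and distribution function. Then

$$stab(m)\to\tfrac89\Phi(\tau)\Phi(-\tau),\qquad\sqrt m\,gen(m)=\mathbb E[(\mathbb EY-Y)\mathbf 1(Y<0)]+o(1)\to\sigma\phi(\tau).$$

For large $\tau$, the second limit exceeds the first by a factor of order $\tau\asymp\sqrt{\log(1/stab)}$, while $M$ stays fixed.

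**The lower bound is attained.** For the uniform distribution on $[-1,1]$, the quantity $Pf_a-Pf^*$ is at least a constant times $|a-a^*|^2$, for ordered centers. So $|a-a^*|\lesssim\xi(S)$ by Eq. (3), and $gen(m)=O(1/m)$ by Eq. (6). The central limit theorem for the centers [12] gives $stab(m)=\Omega(m^{-1/2})$.

**The gap must be that of the partition.** The usual gap $\mathbb E(P-P_S)f_a$ of the fitted centers is at least $L(C^*)-\mathbb E\,\ell_S(C^*)$. By Eq. (10) and Lemma 1, this is always $\gtrsim1/m$. For two short and distant intervals, $stab(m)$ is exponentially small, so Thm. 1 fails for this gap.

**Diffuseness cannot be dropped.** Take the uniform distribution on the four points $(\pm\frac12,\pm\frac12)$, a symmetric example of the kind used in [2]. The horizontal and vertical splits are each returned with probability tending to $1/2$, so $stab(m)\to1/4$. Under either split, every point has squared distance $1/4$ from its population mean. The losses thus equal $1/4-Q$ with $\mathbb EQ=O(1/m)$, and $gen(m)=O(1/m)$. The lower bound of Thm. 1 therefore fails.

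For Thm. 3, put mass $m^{-2}$ at $1$, and divide the rest equally between $0$ and $m^{-2}$. Samples of size $m$ rarely contain the point $1$, so $stab(m)=O(1/m)$. However, the optimum merges the two heavy points, and $stab(m^2)\to e^{-1}(1-e^{-1})$.

## 7 Conclusions

For $k$-means on diffuse data, the view of stability as a measure of generalization is a two-sided, finite-sample theorem. A small stability score also certifies that the clustering is near the population optimum, and that it will stay there as data accumulate.

Our results concern the global optimizer, and the constants are too large to rank models whose scores are close. We do not know whether the logarithmic factors in Thm. 3 are needed, or whether a similar equivalence holds for spectral clustering.
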